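\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,makecell,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cX}{\mathcal X}\newcommand{\E}{\mathbb E}
\newcommand{\ld}{\mathrm{Ldim}}\newcommand{\nd}{\mathrm{Ndim}}\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf 1}\renewcommand{\epsilon}{\varepsilon}

\title{Feedback Gaps of Learning Manipulation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner facing strategic agents does not see all the manipulations open to an agent. It sees only the one she chose, which is a single arc of the manipulation graph. We ask how much this costs compared with seeing whole neighborhoods. For classes of graphs of out-degree $k\ge2$ on $n$ vertices, the worst-case gap for large $n$ is a factor of $\Theta(k\log\log n)$.

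In the PAC setting, we learn neighborhoods exactly from one random arc per example. For a class of Natarajan dimension $d$ and large $n$, the worst-case sample complexity is $\Theta(kd\log\log n/\epsilon)$.

In online strategic classification with an unknown graph and uniform tie-breaking, we replace the $\log|\cG|$ term of Cohen, Mansour, Moran and Shao by $O(k\,\ld(\cG)\log\log n)$, where $\ld(\cG)$ is the mistake bound with whole neighborhoods. This term is tight as well.

Both lower bounds hold for randomized learners that probe the agents with arbitrary classifiers. They yield an infinite class of degree-two graphs that can be learned with one mistake from neighborhoods and cannot be learned from arcs.
\end{abstract}

\section{Introduction}

People who are evaluated by a classifier adapt to it. A borrower may shuffle debt between accounts, and a student may pick a lenient examiner, without becoming any more qualified. Strategic classification \citep{hardt} studies how to learn in spite of such behavior. The available moves are often described by a manipulation graph \citep{zc}, whose arcs lead from each feature vector to those it can imitate.

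The learner rarely knows this graph. \citet{cmms} model the uncertainty by a finite class $\cG$ of graphs of out-degree at most $k$. The difficulty in their model is that an agent displays one manipulation and conceals the rest. They isolate it as a learning task of its own: given random vertices, each with one random outgoing arc, predict the whole neighborhood of a new vertex. A recommender that sees one click per user faces the same task. Their bounds for this task, and for online strategic classification, scale with $\log|\cG|$.

These bounds do not tell us what the restricted feedback costs, since in the worst case $\log|\cG|$ is needed even when whole neighborhoods are shown. With whole neighborhoods, learning a graph is multiclass classification, and its complexity is given by dimensions that can be far smaller than $\log|\cG|$. We therefore compare the two kinds of feedback on the same class:
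\begin{center}
\textbf{How much harder is it to learn from one arc than from the whole neighborhood?}
\end{center}
One might guess that the gap depends only on $k$, since an arc is at least a $1/k$ fraction of a neighborhood. One might also guess $k\log n$, the number of bits that describe a neighborhood among $n$ vertices. The answer lies strictly between these guesses.

\subsection{Results Overview}

Let $d_N\le d_{DS}\le d_L$ be the Natarajan, DS and Littlestone dimensions of $\cG$, viewed as a class that labels each vertex by its neighborhood. Let $d_H$ be the Littlestone dimension of the hypothesis class $\cH$. All results concern the realizable case and are collected in Table~\ref{tb}.

\paragraph{PAC Learning of Neighborhoods}
We show that $\widetilde O(k^{1+o(1)}d_N\log\log n/\epsilon)$ arcs always suffice, and that $O(kd_N\log\log n/\epsilon)$ suffice when $n$ is large (Theorem~\ref{thm:pac}). The learner uses only uniformly random arcs. The second bound is optimal, even for interactive learners and for classes that need only $O(d_N/\epsilon)$ whole neighborhoods (Theorem~\ref{thm:pac-lb}).

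\paragraph{Online Strategic Classification}
We give a deterministic learner whose expected number of mistakes is $O(d_Hk\log k+kd_L\log\log n)$ (Theorem~\ref{thm:on}). The second term is necessary even for randomized learners and $d_H=1$ (Theorem~\ref{thm:on-lb}). One can always take $n=O(k|\cG|)$. For bounded $k$ and $d_L$, the dependence on the class size thus drops from $\log|\cG|$ to $\log\log|\cG|$.

\paragraph{Infinite Graph Classes}
Since the gap grows with $n$, learnability from neighborhoods does not imply learnability from arcs, already at degree two (Corollary~\ref{cor}).

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|c|}\hline
& Whole neighborhoods & One arc, \citet{cmms} & One arc, this work\\\hline
\makecell{Sample\\complexity} & $\Theta(d_{DS}/\epsilon)$ & $O(k\log|\cG|/\epsilon)$ &
$\Theta(kd_N\log\log n/\epsilon)^{(*)}$ (Thms~\ref{thm:pac}, \ref{thm:pac-lb})\\\hline
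Mistakes & $O(d_H\log k+d_L)$ & $O(d_Hk\log k+\log|\cG|)$ &
\makecell{$O(d_Hk\log k+kd_L\log\log n)$ (Thm~\ref{thm:on})\\ $\Omega(kd_L\log\log n)^{(*)}$ (Thm~\ref{thm:on-lb})}\\\hline
\end{tabular}}
\caption{Worst-case bounds. $^{(*)}$ For $n$ large in terms of the other parameters, with absolute implied constants. For the top left entry see \citet{pab}. The bottom left entry comes from running the fully informative learner of \citet{cmms} on predicted neighborhoods and discarding the at most $d_L$ mispredicted rounds. Our online bound assumes uniform tie-breaking, which the earlier one does not need.}
\label{tb}
\end{table}

\subsection{Related work}

The closest work is that of \citet{cmms}, whose unknown graph setting we adopt. \citet{lu} learn manipulation graphs from whole neighborhoods. \citet{ayz} treat unknown graphs when only the manipulated features are observed, and \citet{hms} study randomized learners for a known graph. Learning from one positive label per input appears in multi-label learning \citep{cole}. \citet{pr} analyze it for finite classes under precision and recall losses. \citet{hmpsw} also learn from one correct label, with the different goal of predicting a single correct answer.

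Several of our tools come from earlier work. Our PAC learner narrows the labels to a menu, as in \citet{bcdmy}, and its first step resembles the inference argument of \citet{klmz}. Its later steps use the Soft-Bayes update \citep{oll} and the Prod update \citep{cms}. Our online learner weights copies of a base learner that are fed guessed labels, following \citet{al} and \citet{bps}. The passage from lists of neighbors to classifiers is the reduction of \citet{cmms}. Our lower bounds combine their disjoint hypotheses with an apple tasting argument \citep{hll} and the idea of an exposure-resilient function \citep{dss}.

\section{Model}

\subsection{Strategic Classification}

Let $\cX$ be countable. A manipulation graph $G$ is a directed graph on $\cX$ without loops, and $N_G(x)$ is the out-neighborhood of $x$. The true graph $G^\star$ belongs to a known class $\cG$, and we write $N^\star=N_{G^\star}$.

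In round $t$ the learner sees an agent's features $x_t$ and publishes $h_t:\cX\to\{0,1\}$. If $h_t(x_t)=0$ and $h_t$ accepts some vertex of $N^\star(x_t)$, the agent \emph{moves} to a uniformly random such vertex $v_t$. Otherwise $v_t=x_t$. The learner then sees $v_t$. This is the tie-breaking rule that \citet{cmms} use for PAC learning.

\subsection{Learning Tasks}

\paragraph{PAC Learning}
The vertices $x_1,\dots,x_T$ are drawn independently from an unknown distribution $\cD$. The learner outputs a graph $\widehat G$, not necessarily in $\cG$, whose loss is
\[
\cL(\widehat G)=\Pr_{x\sim\cD}\big(N_{\widehat G}(x)\ne N^\star(x)\big).
\]
Sample complexity refers to reaching expected loss $\epsilon$. A learner is \emph{passive} if it always accepts every vertex except $x_t$, so that it sees a uniformly random arc whenever there is one.

\paragraph{Online Learning}
The graph $G^\star$ and a target $h^\star\in\cH\subseteq\{0,1\}^\cX$ are fixed in advance, and an adversary picks each $x_t$ knowing the past. The label $y_t$ is $1$ exactly when $h^\star$ accepts a vertex of $N^\star(x_t)\cup\{x_t\}$. It is revealed at the end of the round, and the round is a mistake if $h_t(v_t)\ne y_t$.

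\subsection{Complexity of Graph Classes}

\begin{definition}[$(k,n)$-class]
Let $\Gamma(x)=\bigcup_{G\in\cG}N_G(x)$. We call $\cG$ a $(k,n)$-class if $|N_G(x)|\le k$ and $|\Gamma(x)|\le n$ for all $G\in\cG$ and $x\in\cX$.
\end{definition}

Throughout, $k\ge2$, $n\ge16$, and upper bounds on dimensions are positive integers. Note that $|\Gamma(x)|\le\min\{|\cX|,k|\cG|\}$. We write $\nd(\cG)$ and $\ld(\cG)$ for the Natarajan and Littlestone dimensions of $\{x\mapsto N_G(x):G\in\cG\}$; see Appendix~\ref{app:bg}.

\section{Highlights of the Main Results}

\subsection{PAC Learning of Neighborhoods}

Suppose that each vertex has a menu of $e^\lambda$ candidate neighborhoods. For large $\lambda$, Natarajan's lemma bounds the total uncertainty on a sample by $O(d_N\lambda)$. If the arcs of some vertex together carry $\lambda/4$ nats of surprise, a random one carries at least $\lambda/(4k)$ on average. After about $kd_N$ such vertices there are none left, and $\lambda$ can be halved. This cost does not depend on $\lambda$, and there are about $\log\log n$ halvings.

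The learner cannot tell which vertices are surprising, because it does not see their other arcs. It therefore proceeds in two steps.
\begin{itemize}
\item \underline{Compress}: Try every order in which the examples could be used, and merge the resulting menus. The size of the merged menu no longer depends on $n$.
\item \underline{Refine}: Shrink the menu to a single candidate using fresh examples, with updates that tolerate the vertices where the menu is already wrong.
\end{itemize}

\begin{theorem}\label{thm:pac}
There is an absolute constant $C$ such that for every $(k,n)$-class $\cG$ with $\nd(\cG)\le d$ and all integers $q\ge1$, $T\ge2$, some passive learner satisfies, for all $G^\star\in\cG$ and all $\cD$,
\[
\E\,\cL(\widehat G)\le C^q\,\frac{kd}{T}\left(\ln\ln n+k^{1/q}\ln^4T\right).
\]
\end{theorem}

Taking $q=\lceil\sqrt{\ln k}\,\rceil$ gives sample complexity $\widetilde O(k^{1+o(1)}d\log\log n/\epsilon)$. Taking $q=1$ gives $O(kd\log\log n/\epsilon)$ once $n$ is large in terms of $k,d,\epsilon$. The proof is in Appendix~\ref{app:pac}. The next theorem shows that interaction cannot improve the leading term.

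\begin{theorem}\label{thm:pac-lb}
There is an absolute constant $C$ such that whenever $\ln n\ge(kd)^C$, there is a $(k,n)$-class $\cG$ on at most $n$ vertices with $\nd(\cG)\le\ld(\cG)\le d$ for which the following holds. For every $\epsilon\le1/2$, expected loss $\epsilon$ is achievable from $\lceil d/\epsilon\rceil$ whole neighborhoods, but every learner in our model needs $\Omega(kd\log\log n/\epsilon)$ rounds.
\end{theorem}

\begin{proof}[Proof sketch]
Take $d=1$ and index the graphs by keys of $B\approx\log n$ bits. Each source vertex splits the coordinates at random into $k$ parts, and each of its arcs displays the key on one part. One neighborhood reveals the key. One arc reveals only about a $1/k$ fraction of the coordinates that are still unseen, so about $\sqrt B$ of them survive $\Omega(k\log B)$ arcs. We let the key determine a color for every source, and show that the colors remain hidden this long, however the learner probes. Appendix~\ref{app:lb} has the full proof.
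\end{proof}

\subsection{Online Learning}\label{sec:on}

\citet{cmms} keep a list of $O(k)$ plausible neighbors of $x_t$ and accept every vertex outside it, other than $x_t$. Call a round an \emph{escape} if the agent moves to a vertex outside the list. Mistakes in the remaining rounds can be charged to $\cH$, so the task is to choose lists with few escapes.

Let $\cA$ learn $\cG$ from whole neighborhoods with at most $d_L$ mistakes. A \emph{history} $\sigma$ is a finite sequence of pairs $(x,N)$, and $\cA_\sigma(x)$ is the prediction of $\cA$ after reading $\sigma$. We may assume that this is always a subset of $\Gamma(x)$ of size at most $k$. Since we never see neighborhoods, we must guess the ones we feed to $\cA$. A blind guess costs $k\ln n$ nats, while an escape may repay only a constant. We instead guess according to our current beliefs, and keep a separate simulation for each order of magnitude of surprise. Within each simulation, a guess then costs about $k$ times what an escape repays.

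Let $J=\lfloor\log_2\ln n\rfloor$. For each \emph{scale} $j$ with $3\le j\le J$, keep a distribution $w_j$ on histories, initially concentrated on the empty history.
\begin{itemize}
\item \underline{Prediction}: Given $x$, define for $v\in\Gamma(x)$
\[
p_j(v)=\Pr_{\sigma\sim w_j}\big(v\in\cA_\sigma(x)\big),\qquad
p(v)=\max\Big\{\tfrac1n,\ \max_j e^{-j}p_j(v)\Big\}.
\]
Output the list $L=\{v\in\Gamma(x):p(v)>e^{-8}\}$.
\item \underline{Update}: After an escape to $v$, replace each $w_j$ by the uniform mixture of
\begin{enumerate}
\item[(i)] $w_j$ itself;
\item[(ii)] $w_j$ conditioned on $v\in\cA_\sigma(x)$, or $w_j$ if this event is null;
\item[(iii)] the law of $\sigma$ followed by $(x,N)$, where $\sigma\sim w_j$ and, independently, $N\subseteq\Gamma(x)$ has probability $\mu(N)=\prod_{u\in N}p(u)\big/\prod_{u\in\Gamma(x)}(1+p(u))$.
\end{enumerate}
In other rounds, change nothing.
\end{itemize}

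\begin{theorem}\label{thm:on}
For every $(k,n)$-class $\cG$ with $\ld(\cG)\le d_L$ and every $\cH$ with $\ld(\cH)\le d_H$, there is a deterministic learner whose expected number of mistakes, over any horizon, is $O(d_Hk\log k+kd_L\log\log n)$.
\end{theorem}

The expectation is over the agents' tie-breaking. The proof is in Appendix~\ref{app:on}. Randomizing the learner does not reduce the second term.

\begin{theorem}\label{thm:on-lb}
For the class $\cG$ of Theorem~\ref{thm:pac-lb}, there is a class $\cH$ with $\ld(\cH)=1$ on which every randomized learner can be forced to make $\Omega(kd\log\log n)$ mistakes in expectation. Moreover, $\log\log|\cG|=O(\log\log n)$.
\end{theorem}

For $d_H\le d_L$ and $\ln n\ge(kd_L)^C$, the worst-case mistake bound is therefore $\Theta(kd_L\log\log n)$.

\subsection{Infinite Graph Classes}

\begin{corollary}\label{cor}
There are a class $\cG$ of graphs of out-degree two and a class $\cH$ with $\ld(\cG)=\ld(\cH)=1$ such that no sample size guarantees expected neighborhood loss $1/2$, and no online strategic learner has a finite expected mistake bound.
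\end{corollary}

\section{Discussion}

We have shown that seeing one arc in place of a neighborhood costs a factor of $\Theta(k\log\log n)$ in the worst case, in both the PAC and online settings. The dimensions of the graph class thus account for nearly all of the difficulty on finite feature spaces, although they do not determine learnability on infinite ones.

Our bounds match only for large $n$, and we do not know whether the factor $k^{o(1)}$ is needed for small $n$. We also leave open whether Theorem~\ref{thm:on} holds under adversarial tie-breaking, and what the gap is in the agnostic case. The learners are not computationally efficient.

\appendix

\section{Background on Dimensions}\label{app:bg}

The \emph{Natarajan dimension} of a class is the largest number of points at which one can choose two distinct labels each so that the class realizes every combination. The \emph{Littlestone dimension} equals the optimal mistake bound of a deterministic online learner that sees the true label after each prediction, and it is at least the Natarajan dimension \citep{lit,dsbs}. We use it only in this form.

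\begin{fact}[\citealp{nat}]\label{f:nat}
A set $F\subseteq[\ell]^m$ of Natarajan dimension at most $d$ has $|F|\le m^d\ell^{2d}$.
\end{fact}

By relabeling, this also applies when each coordinate has its own set of at most $\ell$ labels. Repeating a coordinate does not increase the dimension.

A class of partial functions with values in $\{0,1,*\}$ shatters a set if it realizes every $\{0,1\}$ pattern on it. This defines its VC dimension.

\begin{fact}[Quasipolynomial Sauer--Shelah--Perles lemma, \citealp{ahhm}]\label{f:dis}
If a partial class on $s\ge2$ points has VC dimension at most $\delta$, where $\delta\ge1$, then there are $s^{O(\delta\log s)}$ total functions such that every member of the class is extended by one of them.
\end{fact}

\section{PAC Learning}\label{app:pac}

In this appendix, replace an empty neighborhood of $x$ by $\{x\}$ and add $x$ to $\Gamma(x)$. This preserves $\nd(\cG)\le d$, and the passive learner now always sees a uniform element of $N^\star(x)$. A \emph{candidate} at $x$ is a nonempty subset of $\Gamma(x)$ of size at most $k$. There are at most $(n+1)^k$ of them.

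A \emph{menu} $\cM$ assigns a family of candidates to each vertex. It has \emph{width} $\lambda$ if $|\cM(x)|\le e^\lambda$ for all $x$. Give $x$ the \emph{weight} $\omega(x)=1/|N^\star(x)|$, and put
\[
\err(\cM)=\E_{x\sim\cD}\big[\omega(x)\one(N^\star(x)\notin\cM(x))\big].
\]
A menu of width $0$ gives a graph of loss at most $k\,\err(\cM)$.

We build menus from $m-1$ examples as follows. Choose $i\in[m]$ uniformly. To evaluate the menu at $x$, insert $x$ at position $i$ of the sample to form a \emph{pool} $x_1,\dots,x_m$, and apply a rule that does not read $v_i$. For the analysis, draw $v_i$ as well. The pairs $(x_t,v_t)$ are then i.i.d.\ and independent of $i$. Hence the expected error is $1/m$ times the expected total weight of the positions at which the rule misses the true neighborhood.

\subsection{Compression}

\begin{lemma}\label{l:comp}
Let $m\ge\max\{k,\ln\ln n\}$ be larger than an absolute constant. From $m-1$ examples one can build a menu of width $m^2$ and expected error at most $24d\ln\ln n/m$.
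\end{lemma}

\begin{proof}
Let $\lambda_j=2^{-j}k\ln(n+1)$, and let $R\ge0$ be least with $\lambda_R\le4m$. Then $R\le\log_2\ln(n+1)\le2\ln\ln n$. A \emph{script} consists of $R$ possibly empty sequences of positions, with no position occurring twice in the script. It is executed in stages $j=0,\dots,R-1$.

At the start of stage $j$, each position $t$ in the set $U$ of unused positions has a family $\cM_t$ of at most $e^{\lambda_j}$ candidates. Initially $U=[m]$ and $\cM_t$ contains all candidates. Set
\[
V=\big\{(N_G(x_t))_{t\in U}:G\in\cG\big\}\cap\prod_{t\in U}\cM_t.
\]
By Fact~\ref{f:nat}, $|V|\le m^de^{2d\lambda_j}\le e^{3d\lambda_j}$. For each position $t$ in this stage's sequence, in order, mark $t$ as used and delete from $V$ the tuples whose $t$-th entry does not contain $v_t$. Let $p_t(v)$ denote the fraction of the current $V$ whose $t$-th entry contains $v$, or $0$ if $V$ is empty. At the end of the stage, for each unused $t$, replace $\cM_t$ by the family of candidates $N$ with
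\begin{equation}\label{e:keep}
\sum_{v\in N}\ln\frac1{p_t(v)}\le\frac{\lambda_j}4.
\end{equation}
We have $\sum_N\prod_{v\in N}p_t(v)\le\prod_v(1+p_t(v))\le e^k$. So the new family has size at most $e^{k+\lambda_j/4}\le e^{\lambda_{j+1}}$, as required.

Our rule outputs at position $i$ the union of the final $\cM_i$ over all scripts that do not use $i$. It does not read $v_i$. Its output has size at most $m!\,(R+1)^me^{4m}\le e^{m^2}$, since $R\le2m$.

To bound the error, fix the pool and consider a script chosen with knowledge of $G^\star$. In each stage, as long as $N^\star(x_t)$ violates \eqref{e:keep} for some unused $t$, it uses the least such $t$. By induction, the true tuple always lies in $V$, and $N^\star(x_t)\in\cM_t$ for every unused $t$. The rule can therefore miss only at positions that this script uses.

Each choice of $t$ depends only on arcs at positions used earlier, so $v_t$ is still uniform on $N^\star(x_t)$. Using $t$ lowers $\ln|V|$ by $\ln(1/p_t(v_t))$, whose conditional mean exceeds $\omega(x_t)\lambda_j/4$. The total decrease in a stage is at most $3d\lambda_j$. Hence the positions used in a stage have expected total weight at most $12d$, and the expected error is at most $12dR/m$.
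\end{proof}

\subsection{Refinement}

Let $k,m\le T$, and let $\cM$ be a fixed menu of width $\lambda\in[\ln T,T^2]$. Put $\Lambda=C_0d\lambda\ln^2T$ for a large absolute constant $C_0$.

\begin{lemma}\label{l:cover}
For every pool there is a set $F$ of tuples $f=(f_1,\dots,f_m)$ of candidates, with $\ln|F|\le\Lambda$, such that for every $G\in\cG$ some $f\in F$ has $f_t=N_G(x_t)$ whenever $N_G(x_t)\in\cM(x_t)$.
\end{lemma}

\begin{proof}
Encode the members of each $\cM(x_t)$ by distinct strings of $b=\lceil\lambda/\ln2\rceil$ bits. Associate with $G$ the partial function on $[m]\times[b]$ whose $t$-th row is the code of $N_G(x_t)$ if this set lies in $\cM(x_t)$, and is undefined otherwise. If a set $Z$ is shattered, the graphs that shatter it are defined on every row meeting $Z$. Fact~\ref{f:nat} on these rows gives $2^{|Z|}\le m^de^{2d\lambda}$, so $|Z|\le5d\lambda$. Apply Fact~\ref{f:dis} with $s=mb=O(T^3)$ and decode each row, sending invalid codes to an arbitrary candidate.
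\end{proof}

\begin{lemma}\label{l:ref}
From $m-1$ fresh examples one can build a menu $\cM'$ with either of the following guarantees.
\begin{enumerate}
\item[(a)] If $\lambda\ge8k\ln T$: width $\lambda/2$ and $\E\,\err(\cM')\le\err(\cM)+O(\Lambda/(\lambda m))$.
\item[(b)] For a given $r\in[k]$: width $8r\ln T$ and $\E\,\err(\cM')\le9\,\err(\cM)+O(\Lambda/(rm))$. If $r=1$, the width can be taken to be $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the pool and write $N_t=N^\star(x_t)$ and $\omega_t=\omega(x_t)$. Call $t$ \emph{good} if $N_t\in\cM(x_t)$, and \emph{bad} otherwise. Averaged over the pool, the bad positions have total weight $m\,\err(\cM)$. Take $F$ from Lemma~\ref{l:cover}, and let $f^\star\in F$ be correct at all good positions. We make two separate passes over the pool. Each maintains a distribution $w_t$ on $F$, starting from the uniform one and depending on the arcs only through $v_1,\dots,v_{t-1}$. In either pass, $\ln w_t(f^\star)$ has net increase at most $\Lambda$.

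\emph{First pass.} Let $p_t(v)=\Pr_{f\sim w_t}(v\in f_t)$, and update
\[
w_{t+1}=(1-\tfrac1T)\,w_t+\tfrac1T\,w_t(\,\cdot\mid v_t\in f_t),
\]
with no change if $p_t(v_t)=0$. Define the costs $c_t(v)=\max\{0,-\ln(Tp_t(v))\}$ and $c_t(N)=\sum_{v\in N}c_t(v)$.

At a good position, $w_t(f^\star)$ is multiplied by $1-1/T+1/(Tp_t(v_t))\ge e^{c_t(v_t)}$. At a bad one it is multiplied by at least $1-1/T$. Thus $\sum_{t\text{ good}}c_t(v_t)\le\Lambda+2$. The conditional mean of $c_t(v_t)$ is $\omega_tc_t(N_t)$, so for every $s>0$,
\begin{equation}\label{e:cost}
\E\sum_{t\text{ good}}\omega_t\one(c_t(N_t)>s)\le(\Lambda+2)/s.
\end{equation}
Also $\sum_ve^{-c_t(v)}\le Tk\le T^2$. For every integer $j\ge1$ this gives
\begin{equation}\label{e:count}
\big|\{N:|N|\le j,\ c_t(N)\le s\}\big|\le e^s\sum_{|N|\le j}e^{-c_t(N)}\le e^s(1+T^2)^j\le e^sT^{3j}.
\end{equation}
For (a), output the candidates of cost at most $\lambda/8$. By \eqref{e:count} the width is at most $\lambda/8+3k\ln T\le\lambda/2$, and \eqref{e:cost} gives the error bound.

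\emph{Second pass.} Call two candidates \emph{far} if one has at least $r$ vertices outside the other. Put $\rho(N)=\min\{1,r/|N|\}$. For each unordered far pair, fix an order $(A,A')$ and a set $Z\subseteq A\setminus A'$ of size $r$, and define
\[
\psi(A,A',v)=-\psi(A',A,v)=\one(v\in Z)-\tfrac12\rho(A')\one(v\in A').
\]
Let $\psi=0$ on all other pairs. For every pair, $|\psi|\le1$ and $\sum_v|\psi|\le3r/2$. If $N,N'$ are far and $v$ is uniform on $N$, then
\begin{equation}\label{e:psi}
\E\,\psi(N,N',v)\ge\rho(N)/2,\qquad \E\,\psi(N,N',v)^2\le3\,\E\,\psi(N,N',v).
\end{equation}
Indeed, if $N=A$, the mean is at least $r/(2|A|)$ and the second moment is at most $3r/(2|A|)$. If $N=A'$, the variable equals the constant $\rho(A')/2$.

Let $u_t(f)=\E_{f'\sim w_t}\psi(f_t,f'_t,v_t)$ and $w_{t+1}(f)=w_t(f)(1+u_t(f)/6)$. By antisymmetry, $w_{t+1}$ is a probability distribution. Let $\widehat N_t$ be the $t$-th entry of a random $f\sim w_t$, and let $\pi_t$ be the probability over this draw that $\widehat N_t$ is far from $N_t$.

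We use $\ln(1+u/6)\ge u/6-u^2/36$ for $|u|\le1$. At a good position, Jensen's inequality and \eqref{e:psi} show that $\ln w_t(f^\star)$ increases by at least $\rho(N_t)\pi_t/24$ in conditional expectation. At a bad position $\E|u_t(f^\star)|\le3r\omega_t/2$, so the expected decrease is at most $\frac7{36}\cdot\frac32r\omega_t\le r\omega_t/3$. Since $\rho(N_t)=r\omega_t$ when $|N_t|\ge r$, summing gives
\begin{equation}\label{e:far}
\E\sum_{t\text{ good},\ |N_t|\ge r}\omega_t\pi_t\le\frac{24\Lambda}r+8\sum_{t\text{ bad}}\omega_t.
\end{equation}

For (b), output the candidates $N$ with $c_t(N)\le r$ that either have fewer than $r$ elements or are not far from $\widehat N_t$. Adding the bad weight to \eqref{e:cost} and \eqref{e:far} gives the error bound. A candidate that is not far from $\widehat N_t$ is determined by $N\setminus\widehat N_t$ and $\widehat N_t\setminus N$. Both have fewer than $r$ elements, and the first has cost at most $r$. By \eqref{e:count}, the output has size at most $e^rT^{3r}(1+(k+1)^{r-1})\le T^{8r}$.

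If $r=1$, far means distinct, so by \eqref{e:far} it suffices to output $\{\widehat N_t\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
We may assume $T\ge Ck\ln\ln n$, since otherwise the bound exceeds $1$. We may also assume $q\le\lceil\log_2k\rceil$, since $k^{1/q}\le2$ at that value and the bound only grows afterward.

Apply Lemma~\ref{l:comp} to half of the examples. This gives a menu of width $T^2$ and expected error $O(d\ln\ln n/T)$. Split the other half into $O(\ln T)$ batches of size $\Omega(T/\ln T)$, one for each step below.

Apply Lemma~\ref{l:ref}(a) until the width is at most $8k\ln T$. This takes $O(\ln T)$ steps, each adding $O(d\ln^3T/T)$ to the expected error. Then put $r_j=\lceil k^{1-j/q}\rceil$ and apply Lemma~\ref{l:ref}(b) with $r=r_j$ and $\lambda=8r_{j-1}\ln T$, for $j=1,\dots,q$. Since $r_{j-1}/r_j\le2k^{1/q}$, each step multiplies the error bound by $9$ and adds $O(dk^{1/q}\ln^4T/T)$. As $r_q=1$, the last menu has width $0$. Its loss is at most $k$ times its error.
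\end{proof}

\section{Online Learning}\label{app:on}

\begin{lemma}\label{l:track}
The lists of Section~\ref{sec:on} have size at most $2e^8k$. Suppose that, conditioned on the past, on $x$ and on an escape occurring, the observed vertex is uniform on $N^\star(x)\setminus L$. Then the expected number of escapes is at most $13kd_LJ$.
\end{lemma}

\begin{proof}
We have $\sum_vp(v)\le1+k\sum_{j\ge3}e^{-j}\le2k$. This gives the size bound, and also $\mu(N)\ge e^{-2k}\prod_{v\in N}p(v)$.

In a round with an escape, let $\kappa$ be the average of $\ln(1/p(v))$ over $N^\star(x)\setminus L$. Then $8\le\kappa\le\ln n$. Assign the escape to the scale $j=\lfloor\log_2\kappa\rfloor$, which does not depend on which vertex is drawn. Vertices in $L$ have $\ln(1/p(v))<8\le\kappa$, so
\begin{equation}\label{e:guess}
\ln\frac1{\mu(N^\star(x))}\le2k+k\kappa\le3k2^j.
\end{equation}

For each scale $j$ define a reference history $\sigma_j$, initially empty. An escape of scale $j$ is a \emph{correction} if $\cA_{\sigma_j}(x)\ne N^\star(x)$, and in that case we append $(x,N^\star(x))$ to $\sigma_j$. Each $\sigma_j$ is consistent with $G^\star$, and $\cA$ errs on all its entries. Hence there are at most $d_LJ$ corrections in total.

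Let $\Phi_j=\ln w_j(\sigma_j)$. An escape to $v$ changes $\Phi_j$ as follows.
\begin{itemize}
\item If its scale is not $j$, component (i) gives $\Delta\Phi_j\ge-\ln3$.
\item If it is a correction of scale $j$, component (iii) and \eqref{e:guess} give $\Delta\Phi_j\ge-\ln3-3k2^j$.
\item If it is any other escape of scale $j$, then $v\in\cA_{\sigma_j}(x)$, and component (ii) gives
\[
\Delta\Phi_j\ge-\ln3+\ln\frac1{p_j(v)}\ge-\ln3+\ln\frac1{p(v)}-j.
\]
The conditional mean of the right side is at least $-\ln3+2^j-j$.
\end{itemize}
The potential $\Phi=\sum_j2^{-j}\Phi_j$ starts at $0$ and is never positive. A correction lowers it by at most $3k+\frac14\ln3\le4k$. Any other escape raises it by at least $1-\frac38-\frac14\ln3>\frac13$ in conditional expectation. Over any finite horizon, the expected number of these other escapes is therefore at most $12kd_LJ$. Adding the corrections proves the lemma.
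\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
We plug our lists $L_t$ into the reduction of \citet{cmms}. Let $K=2e^8k+1$. Keep a weighted set of copies of an optimal standard online learner for $\cH$, starting with one copy of weight $1$. Let $h_t$ accept every vertex outside $L_t\cup\{x_t\}$. Let it accept a vertex of $L_t\cup\{x_t\}$ exactly when the copies that accept it hold at least a $1/(2K)$ fraction of the weight.

Since $h_t$ accepts all of $N^\star(x_t)\setminus L_t$, an escape is uniform on this set. By Lemma~\ref{l:track} there are $O(kd_L\log\log n)$ escapes in expectation. We update the copies only after a mistake that is not an escape.
\begin{itemize}
\item \underline{False positive}: Here $v_t\in L_t\cup\{x_t\}$ and $h^\star(v_t)=0$. Feed $(v_t,0)$ to each copy that accepts $v_t$, and halve its weight. The total weight is multiplied by at most $1-1/(4K)$.
\item \underline{False negative}: The set $Z=h_t^{-1}(0)$ has at most $K$ elements and contains $N^\star(x_t)\cup\{x_t\}$, so $h^\star$ accepts some $z\in Z$. The copies that reject all of $Z$ hold at least half of the weight. Replace each such copy, of weight $w$, by $|Z|$ copies of weight $w/(2|Z|)$, one fed $(z,1)$ for each $z\in Z$. The total weight is multiplied by at most $3/4$.
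\end{itemize}
At all times, some copy has been fed only examples labeled by $h^\star$. It erred on each of them, so its weight is at least $(2K)^{-d_H}$. There are thus at most $4Kd_H\ln(2K)=O(d_Hk\log k)$ mistakes that are not escapes.
\end{proof}

\section{Lower Bounds}\label{app:lb}

\subsection{Hiding a Coloring in a Class of Dimension One}

Let $B$ be larger than an absolute constant. Suppose that $k,S,Q\le B^{1/3}$ and that $M=\lfloor\frac k4\log_2B\rfloor\le S$. Take $S$ vertices called \emph{sources}, and for each source $x$ a partition $P_{x,1},\dots,P_{x,k}$ of $[B]$. The other vertices, called \emph{sinks}, are the tuples $(x,a,z,\chi)$ with $a\in[k]$, $z\in\{0,1\}^{P_{x,a}}$ and \emph{color} $\chi\in[Q]$. A \emph{key} $g\in\{0,1\}^B$ and a \emph{coloring} $\phi\in[Q]^S$ define a graph $G_{g,\phi}$, in which sinks have no outgoing arcs and a source $x$ has the neighborhood
\[
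\big\{(x,\,a,\,g|_{P_{x,a}},\,\phi(x)):a\in[k]\big\}.
\]

A \emph{probe} is a randomized procedure that visits distinct sources in an order fixed in advance. At each one it adaptively names a set of sinks. It receives a uniformly random neighbor of the source in that set, or $\bot$ if there is none. It may stop at any time, and it must stop once it has received $M$ sinks. It then outputs a bit.

\begin{lemma}\label{l:hide}
There are partitions, and pairwise disjoint nonempty sets of keys $(\cK_\phi)_{\phi\in[Q]^S}$, with the following property. For every $\phi$ and every probe, the probability of output $1$ on $G_{g,\phi}$ changes by at most $1/B$ when a uniform $g\in\cK_\phi$ is replaced by a uniform $g\in\{0,1\}^B$.
\end{lemma}

\begin{proof}
For each source, assign the coordinates to its $k$ parts independently and uniformly. Fix $M$ parts belonging to distinct sources. The number of coordinates outside all of them is binomial with mean $B(1-1/k)^M\ge B4^{-M/k}\ge\sqrt B$. It falls below $u=\sqrt B/2$ with probability at most $e^{-\sqrt B/8}$. There are at most $(Sk)^M\le\exp(B^{1/3}\ln B)$ choices of parts. We can therefore fix partitions such that any $M$ or fewer parts from distinct sources miss at least $u$ coordinates.

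Each source is visited at most once, so uniform tie-breaking can be implemented by a random priority order on $[k]$ at each source. By averaging, it suffices to treat deterministic probes with fixed priorities. We count the functions of $g$ that these compute.

Fix $\phi$, the order of the sources and the priorities. A \emph{transcript} is a sequence of answers for an initial segment of the order that contains at most $M$ sinks, all of which are neighbors of their respective sources in a common $G_{g,\phi}$. To specify one, mark each source with a part index, with $\bot$, or as not reached, and then give the key on the chosen parts. So there are at most $(k+2)^S2^{B-u}$ transcripts.

For each transcript record three bits, set arbitrarily where they are undefined: whether its last answer belongs to the set that the probe names after the preceding answers, whether the probe stops after it, and the output in that case. This table determines the run on every $G_{g,\phi}$. Indeed, while the probe has not stopped, each of the $k$ neighbors of the next source extends the current transcript to a transcript. The table says which of them were named, and the priority order selects the answer.

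The number of pairs consisting of a coloring and a function computed by a probe is thus at most
\[
Q^S\,S!\,(k!)^S\,8^{(k+2)^S2^{B-u}}\le\exp\big(2^{B-u/2}\big),
\]
because $(k+2)^S=2^{O(B^{1/3}\log B)}$. Choose the $\cK_\phi$ to be uniformly random disjoint sets of size $s=\lfloor2^B/Q^S\rfloor$. By Hoeffding's inequality for sampling without replacement, a given pair violates the conclusion with probability at most $2e^{-2s/B^2}\le2\exp(-2^{B-u/4})$. A union bound completes the proof.
\end{proof}

Let $\cG_1=\{G_{g,\phi}:\phi\in[Q]^S,\ g\in\cK_\phi\}$. In this class, the neighborhood of any source determines $g$, and $g$ determines $\phi$.

Given $k,d,n$, set
\[
B=\lfloor\tfrac12\log_2n\rfloor,\qquad W=dM,\qquad S=100W^2,\qquad Q=10dS.
\]
If $\ln n\ge(kd)^C$ for a large enough $C$, the assumptions above hold and $d/B\le1/100$. Also $W=\Omega(kd\log\log n)$.

Let $\cG$ consist of the graphs on $d$ disjoint \emph{blocks} whose restriction to each block is a member of $\cG_1$. There are at most $dS(1+kQ2^B)\le4^B\le n$ vertices, and $|\cG|\le2^{dB}\le2^{B^2}$. A learner that sees whole neighborhoods need err only at the first source it meets in each block. Hence $\ld(\cG)\le d$, and by symmetry its expected loss after $T$ examples is at most $d/(T+1)$.

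In both proofs below we first draw a coloring $\phi$ for each block. We then draw the keys independently, each uniformly from the corresponding $\cK_\phi$. A bound on average over this choice holds for some fixed choice.

\subsection{PAC Learning}

\begin{proof}[Proof of Theorem~\ref{thm:pac-lb}]
Let the colorings be independent and uniform. Let $\cD$ spread mass $2\epsilon$ uniformly over all sources and put the rest on one sink. Suppose $T\le W/(8\epsilon)$, and condition on the test vertex being a source $x$.

The expected number of training vertices among the sources of its block is at most $M/4$. So with probability at least $3/4-M^2/S\ge0.74$, there are fewer than $M$ of them and they are distinct from each other and from $x$. Fix a sequence of training vertices with this property.

Given the coloring $\phi$ of this block and the graphs on the other blocks, the learner acts as a probe on this block. A round with $h_t(x_t)=1$ corresponds to naming the empty set. Let the probe output $1$ if the predicted neighborhood of $x$ is a nonempty set of sinks of color $\phi(x)$, as a correct prediction must be.

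If the key were uniform on $\{0,1\}^B$, the learner's view would be independent of $\phi(x)$. The probability of output $1$, averaged over $\phi$, would then be at most $1/Q$. By Lemma~\ref{l:hide}, the prediction is correct with probability at most $1/Q+1/B\le0.1$. The expected loss is at least $2\epsilon\cdot0.74\cdot0.9>\epsilon$.
\end{proof}

\subsection{Online Learning}

\begin{proof}[Proof of Theorem~\ref{thm:on-lb}]
For $\theta\in[Q]$, let $h_\theta$ accept exactly the sinks of color $\theta$, in all blocks. These hypotheses have disjoint supports, so they form a class $\cH$ of Littlestone dimension one.

Draw $\theta$ uniformly and let $h^\star=h_\theta$. \emph{Mark} each source independently with probability $\alpha=1/(10W)$. Give marked sources the color $\theta$, and unmarked sources independent uniform colors. The adversary presents the sources of a block in a fixed order, and passes to the next block after $M$ moves. The game ends after $W$ moves or $S$ rounds, whichever comes first. We show that the learner makes at least $W$ mistakes with probability at least $1/2$, by modifying the process three times.

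First, make the keys uniform on $\{0,1\}^B$ and independent of everything else, one block at a time. Given $\theta$, the colorings and the other keys, the game is a probe on the block in question, whose output tells whether there were at least $W$ mistakes. By Lemma~\ref{l:hide}, this probability changes by at most $d/B\le1/100$ in total.

Second, label a source $1$ exactly when it is marked. This matters only if an unmarked source has color $\theta$, which has probability at most $dS/Q=1/10$.

Third, forbid marked agents to move, and call the result the \emph{null process}. It is independent of $\theta$. In round $t$ of the null process, let $A_t$ be the set of colors with which an unmarked $x_t$ would move, given $h_t$ and the keys. The source $x_t$ is new, so a move occurs with conditional probability $(1-\alpha)|A_t|/Q$. There are at most $W$ moves, and hence
\[
\E\sum_t|A_t|/Q\le W/(1-\alpha).
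\]
The third modification matters only if some marked $x_t$ has $\theta\in A_t$. By independence, this has probability at most $\alpha\,\E\sum_t|A_t|/Q\le1/9$.

It remains to analyze the null process. If $h_t(x_t)=1$, an unmarked agent is misclassified, and otherwise a marked one is. So each round is a mistake with conditional probability at least $\alpha$. Let $\tau$ be the number of rounds until the $W$-th mistake or the end of the game, whichever is earlier. Then $\E\tau\le W/\alpha=S/10$. Every move is a mistake, so a game with fewer than $W$ mistakes has $\tau=S$. This has probability at most $1/10$.

The original process therefore has at least $W$ mistakes with probability at least $1-\frac1{100}-\frac1{10}-\frac19-\frac1{10}>\frac12$. Finally, $|\cG|\le2^{B^2}$ gives $\log\log|\cG|=O(\log\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Place the constructions with $k=2$ and $d=1$, for all large $n$, on disjoint vertex sets. Let $\cG$ be the union of their graph classes, where a graph has no arcs outside its own construction. Let $\cH$ be the union of their hypothesis classes, extended by zero.

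The hypotheses still have disjoint supports, so $\ld(\cH)=1$. Any nonempty neighborhood identifies the graph, so predicting the empty set until the first mistake shows that $\ld(\cG)=1$. A learner for the union is a learner for each construction, and the lower bounds of Theorems~\ref{thm:pac-lb} and~\ref{thm:on-lb} tend to infinity with $n$.
\end{proof}

\end{document}
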